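# When are the limits of the feasible SQP-GS algorithm Clarke stationary for the improvement function?

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible SQP-GS algorithm of Tang, Liu, Jian and Li (Numer Algor 65:1–22, 2014) finds points that are stationary for the improvement function in a sense defined through its subproblem. We ask whether these points are stationary for that function in Clarke's sense. They need not be, even for piecewise linear data. We then scale the $m$ constraints by a common factor $\rho>0$ and give them right-hand sides $b\in\mathbb R^m$. For arbitrary locally Lipschitz data, we prove that Clarke stationarity for the improvement function is equivalent to the Fritz John condition at every feasible point, unless $(\rho,b)$ lies in a set of Hausdorff dimension at most $m+\frac12$. Outside this set, the algorithm's cluster points are almost surely Clarke stationary for the improvement function, provided the data are continuously differentiable on open sets of full measure and the subproblem matrices are bounded and uniformly positive definite. For $m\ge2$ the exponent is sharp: on one problem that satisfies a constraint qualification everywhere, the algorithm fails from suitable starting points for a parameter set of dimension exactly $m+\frac12$.

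**Keywords** Nonsmooth optimization · Gradient sampling · Improvement function · Clarke subdifferential · Hausdorff dimension

**Mathematics Subject Classifications (2020)** 90C30 · 49J52 · 28A78

## 1 Introduction

This paper concerns the family of problems

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \rho\,(c_i(x)-b_i)\le0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz, $m\ge1$, $\rho>0$ and $b\in\mathbb R^m$. Put $I_0=I\cup\{0\}$. The *improvement function* at a feasible point $x$ is

$$\psi_x(y)=\max_{i\in I_0}\ell_i(y),\qquad \ell_0(y)=f(y)-f(x),\qquad \ell_i(y)=\rho(c_i(y)-b_i)\quad(i\in I).$$

Let $J(x)=\{i\in I_0:\ell_i(x)=0\}$, and let $\bar\partial$ denote the Clarke subdifferential. The maximum rule gives

$$\bar\partial\psi_x(x)\subseteq M(x):=\operatorname{co}\bigcup_{i\in J(x)}\bar\partial\ell_i(x).\tag{2}$$

A local solution satisfies $0\in\bar\partial\psi_x(x)$, and hence the Fritz John condition $0\in M(x)$.

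Gradient sampling (GS) was developed by Burke, Lewis and Overton [2] and Kiwiel [3], and Curtis and Overton [4] combined it with sequential quadratic programming (SQP); see the survey [5]. Tang, Liu, Jian and Li [1] replaced the penalty function of [4] by $\psi_x$ and obtained a feasible method. Their convergence theorem uses a notion of stationarity for $\psi_x$ that amounts to $0\in M(x)$. They prove that Clarke stationarity for $\psi_x$ implies this notion [1, Lemma 6], but do not discuss the converse. We ask when the converse holds. Call a feasible point *spurious* if

$$0\in M(x)\quad\text{and}\quad 0\notin\bar\partial\psi_x(x).$$

At a spurious point there is a direction along which the objective and all active constraints decrease at a linear rate.

The classical condition for equality in (2) is Clarke regularity of the active functions [7, Proposition 2.3.12]. Without it, methods based on $\psi_x$ are usually analyzed through a larger set such as $M(x)$; see [6]. Grimmer and Jia [8] bound the cost of reaching Goldstein stationarity for $\psi_x$, but that property does not give Clarke stationarity in the limit (Section 5).

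The closest genericity results that we know concern qualification and optimality conditions under perturbed right-hand sides. Spingarn and Rockafellar [9] treat sufficiently smooth data. Drusvyatskiy, Ioffe and Lewis [10] and Bolte, Hochart and Pauwels [11] treat semialgebraic or definable data. These are results of Sard type, and Sard's theorem already fails for $C^1$ functions [12].

The improvement function also has a difficulty of its own. Its reference value $f(x)$ moves with $x$, so the objective ties with a constraint at every boundary point, whatever $b$ is. In fact, a problem can have spurious points for *every* $b$. We show that the scale $\rho$, which does not change the feasible set, removes this obstruction. The results are as follows.

- For all locally Lipschitz data, equality holds in (2) at every feasible point unless $(\rho,b)$ lies in a set of dimension at most $m+\frac12$. For all but countably many $\rho$, it holds for almost every $b$ (Theorem 1).
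- For the nonexceptional parameters, under Assumptions 1 and 2 below, the algorithm's cluster points are almost surely Clarke stationary for the improvement function (Theorem 2).
- For $m\ge2$, the dimension $m+\frac12$ is attained, and any countable set of scales can be exceptional for every $b$. In both cases the algorithm itself converges to spurious points from suitable starting points (Theorem 3).

A limitation is that changing $b$ changes the problem. Example P1 shows that scaling alone is not enough.

Section 2 recalls the algorithm, Section 3 bounds the exceptional set, and Section 4 treats convergence. Section 5 contains the examples, and Section 6 concludes. We write $\mathbf 1=(1,\dots,1)$, $\mathcal L^m$ for Lebesgue measure, $\mathcal H^r$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For a set $X$ of pairs $(\rho,b)$, we put $X_\rho=\{b:(\rho,b)\in X\}$. Vector inequalities, including strict ones, are componentwise.

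## 2 Preliminaries

Put $c_0=f$. For a locally Lipschitz function $g$, the Clarke derivative $g^\circ(x;\cdot)$ is the support function of $\bar\partial g(x)$, and $g^\circ$ is upper semicontinuous [7]. We also use four published facts.

**(F1)** [14, Theorem 7.7] If $X\subseteq\mathbb R\times\mathbb R^m$ and $1\le r\le m+1$, then $\int^*\mathcal H^{r-1}(X_\rho)\,d\rho\le C\,\mathcal H^r(X)$, with $C$ independent of $X$.

**(F2)** [15, Theorem 5.8] Let $g$ be locally Lipschitz and semialgebraic, and let $y(\cdot)$ be a $C^1$ curve. For almost every $r$, we have $(g\circ y)'(r)=v^Ty'(r)$ for all $v\in\bar\partial g(y(r))$.

**(F3)** [12] Some $C^1$ function on $\mathbb R^2$ is nonconstant on an arc of critical points. Its critical values therefore contain an interval. Gluing countably many shifted copies with cutoff functions gives $\theta\in C^1(\mathbb R^2)$ for which every real number is a critical value.

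**(F4)** [13] Let $\frac14<a<1$, and let the phases $\omega_k$ be independent and uniform modulo $2\pi$. Almost surely, the graph of $\tau\mapsto\sum_{k\ge0}a^k\cos(4^k\tau+\omega_k)$ has dimension $2+\log a/\log4$.

The next two assumptions are needed only for statements about the algorithm.

**Assumption 1** *Each $c_i$, $i\in I_0$, is continuously differentiable on an open set $\mathcal D_i$ of full measure.*

In [1] these sets are only assumed to be open and dense. The need for full measure in GS proofs is explained in [5, Section 3.1]. Let $\mathcal D=\bigcap_i\mathcal D_i$, and let $\mathbb B_\epsilon(x)$ be the closed ball of radius $\epsilon$ about $x$. Here is the method of [1] applied to (1), with stopping tolerance zero.

**Algorithm 1** Choose a feasible $x^0\in\mathcal D$, $\epsilon^0,\nu>0$, $\alpha,\beta,\gamma\in(0,1)$ and $p\ge n+1$. At iteration $k$, form the functions $\ell_i$ at $x=x^k$.

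*Step 1.* For each $i\in I_0$, let $\mathcal B_i^k$ consist of $x^k$ and $p$ points drawn uniformly from $\mathbb B_{\epsilon^k}(x^k)\cap\mathcal D_i$. All draws are independent.

*Step 2.* Compute the solution $(d^k,z^k)$ of

$$\min_{d,z}\ z+\tfrac12d^TH^kd\quad\text{s.t.}\quad\ell_i(x^k)+\nabla\ell_i(y)^Td\le z,\quad y\in\mathcal B_i^k,\ i\in I_0.\tag{3}$$

*Step 3.* If $-z^k\le\nu(\epsilon^k)^2$, set $\epsilon^{k+1}=\gamma\epsilon^k$, $\lambda^k=0$ and $x^{k+1}=x^k$.

*Step 4.* Otherwise set $\epsilon^{k+1}=\epsilon^k$. Let $\lambda^k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\psi_{x^k}(x^k+\lambda d^k)<\alpha\lambda z^k$, and set $x^{k+1}=x^k+\lambda^kd^k$. If this point is not in $\mathcal D$, move it by at most $\min\{\lambda^k,\epsilon^k\}\|d^k\|$ to a point of $\mathcal D$ where $\psi_{x^k}\le\alpha\lambda^kz^k$.

**Assumption 2** *The symmetric matrix $H^k$ is chosen before the samples of iteration $k$, and its eigenvalues lie in a fixed interval $[a_1,a_2]\subset(0,\infty)$.*

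The iterates are feasible, and $z^k\le-a_1\|d^k\|^2$ by [1, Lemma 2]. According to [1, Definition 1], a feasible point $x$ is *stationary* if, for every $\epsilon>0$, the vector $d=0$ minimizes

$$q_\epsilon(d)=\max_{i\in I_0}\ \sup_{y\in\mathbb B_\epsilon(x)\cap\mathcal D_i}\{\ell_i(x)+\nabla\ell_i(y)^Td\}+\tfrac12d^THd,$$

where $H$ is positive definite.

**Lemma 1** *Let Assumptions 1 and 2 hold. A feasible point $x$ is stationary if and only if $0\in M(x)$. If $0\notin M(x)$, there is $\eta>0$ such that $z^k\le-\eta$ whenever $\|x^k-x\|$ and $\epsilon^k$ are sufficiently small.*

*Proof* If $0\in M(x)$, then, since the sets $\mathcal D_i$ have full measure,

$$q_\epsilon(d)\ge\max_{g\in M(x)}g^Td+\tfrac12d^THd>0=q_\epsilon(0)\qquad(d\ne0).$$

If $0\notin M(x)$, separation and upper semicontinuity give $d$ with $\nabla\ell_i(y)^Td\le-1$ for $i\in J(x)$ and $y\in\mathcal D_i$ near $x$. Near $x$, the other $\ell_i$ have bounded gradients and stay below a negative constant. Hence a fixed small multiple of $d$ makes $q_\epsilon$ negative for small $\epsilon$. It also gives (3) a value at most $-\eta$, uniformly for $x^k$ near $x$ and small $\epsilon^k$. ∎

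## 3 The exceptional parameters

In this section the data are only assumed to be locally Lipschitz. Define

$$\begin{aligned}\mathcal E&=\{(\rho,b):\bar\partial\psi_x(x)\ne M(x)\text{ at some feasible }x\},\\ \mathcal S&=\{(\rho,b):\text{problem (1) has a spurious point}\}\subseteq\mathcal E.\end{aligned}$$

For $i\in I_0$, let $\mathcal A_i$ be the family of nonempty compact sets of the form

$$A=\{y\in B:c_i^\circ(y;d)\ge r\},$$

where $B$ is a closed ball with rational center and radius, $d\in\mathbb Q^n$ and $r\in\mathbb Q$. This family is countable and does not depend on $(\rho,b)$. We use it in the way rational intervals are used in the classical proof that a function has only countably many local extreme values.

**Lemma 2** *Suppose that $x$ is feasible and $\bar\partial\psi_x(x)\ne M(x)$. Then some constraint is active at $x$, and there are $i\in J(x)$ and $A\in\mathcal A_i$ such that*

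$$x\in A,\qquad \ell_i(y)\le\max_{j\in I_0\setminus\{i\}}\ell_j(y)\quad\text{for all }y\in A.\tag{4}$$

*Proof* If no constraint is active, then $\psi_x=\ell_0$ near $x$, and (2) is an equality.

Since $\bar\partial\psi_x(x)$ is convex, it fails to contain $\bar\partial\ell_i(x)$ for some $i\in J(x)$. Write $\ell_i=\kappa c_i+\text{const}$ with $\kappa>0$. Comparing support functions, we find $d\in\mathbb Q^n$ and $r\in\mathbb Q$ with

$$\psi_x^\circ(x;d)<\kappa r<\kappa c_i^\circ(x;d).$$

Choose a rational ball $B\ni x$ on which $\psi_x^\circ(\cdot\,;d)<\kappa r$, and let $A$ be the corresponding set. Then $x\in A$. If the inequality in (4) failed at some $y\in A$, then $\psi_x=\ell_i$ near $y$. This would give $\psi_x^\circ(y;d)\ge\kappa r$, a contradiction. ∎

We will express (4) through a value function that is concave in $\rho$ and monotone, though possibly discontinuous, in the differences of the $b_j$. The next lemma gives the estimate needed for such functions.

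**Lemma 3** *Let $h:(0,\infty)\times\mathbb R^{m-1}\to\mathbb R$ be concave in its first argument and nondecreasing in its second. Let $\Gamma(h)$ be the set of $(\rho,s,\tau)\in(0,\infty)\times\mathbb R\times\mathbb R^{m-1}$ such that*

$$h(\rho',\tau')\le h(\rho,\tau)+s(\rho'-\rho)\qquad\text{for all }\rho'>0,\ \tau'<\tau.\tag{5}$$

*(For $m=1$ the variables $\tau,\tau'$ are absent.) For an integer $N\ge2$, let $G$ be the closure of $\Gamma(h)\cap\big([1/N,N]\times\mathbb R\times[-N,N]^{m-1}\big)$. Then*

(i) *$\mathcal H^{m+1/2}(G)<\infty$;*

(ii) *$\mathcal L^m(G_\rho)=0$ for all but countably many $\rho$.*

*Proof* By monotonicity in $\tau$ and continuity in $\rho$, the function $h$ is bounded on compact sets. By concavity, there is then $L$ such that $|h|\le L$ and $h$ is $L$-Lipschitz in $\rho$ on $[1/(2N),N+1]\times[-N-1,N+1]^{m-1}$. The implied constants below depend only on $L$, $N$ and $m$.

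Let $1/\eta\ge2N$ be an integer multiple of $N$, and put

$$\delta=\eta^2,\qquad Z=\delta\mathbb Z^{m-1}\cap[-N,N)^{m-1},\qquad h_\sigma^\pm(\rho)=h(\rho,\sigma\pm\delta\mathbf 1)\quad(\sigma\in Z).$$

Suppose that $(\rho,s,\tau)\in\Gamma(h)$ with $\rho\in[1/N,N]$ and $\tau\in\sigma+[0,\delta]^{m-1}$. Apply (5) with $\tau'=\sigma-\delta\mathbf 1$ and $\rho'=\rho\pm\eta$, and use $h(\rho,\tau)\le h_\sigma^+(\rho)$. This gives

$$s\in K_\sigma(\rho):=\left[\frac{h_\sigma^-(\rho+\eta)-h_\sigma^+(\rho)}{\eta},\ \frac{h_\sigma^+(\rho)-h_\sigma^-(\rho-\eta)}{\eta}\right].$$

The endpoints are $(2L/\eta)$-Lipschitz in $\rho$, and $Z$ is finite. We may therefore pass to the closure and obtain

$$G_\rho\subseteq\bigcup_{\sigma\in Z}K_\sigma(\rho)\times\big(\sigma+[0,\delta]^{m-1}\big).\tag{6}$$

The difference quotient $D_\sigma(\rho)=(h_\sigma^-(\rho+\eta)-h_\sigma^-(\rho))/\eta$ is nonincreasing and bounded in absolute value by $L$. The length of $K_\sigma(\rho)$ is

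$$|K_\sigma(\rho)|=\frac2\eta\big(h_\sigma^+(\rho)-h_\sigma^-(\rho)\big)+\big(D_\sigma(\rho-\eta)-D_\sigma(\rho)\big).$$

For $m=1$ the first term vanishes. For $m\ge2$, the grid $Z$ splits into $O(\delta^{2-m})$ progressions with step $\delta\mathbf 1$. Along each of them, the sum of $h_\sigma^+(\rho)-h_\sigma^-(\rho)$ telescopes to at most $4L$. Since $\delta/\eta=\eta$, it follows that

$$\sum_{\sigma\in Z}|K_\sigma(\rho)|\le O(\eta\delta^{1-m})+\sum_{\sigma\in Z}\big(D_\sigma(\rho-\eta)-D_\sigma(\rho)\big).\tag{7}$$

(i) The grid $P=\delta\mathbb Z\cap[1/N,N]$ splits into $\eta/\delta$ progressions with step $\eta$. Along each of them, the sum of $D_\sigma(\rho-\eta)-D_\sigma(\rho)$ is at most $2L$. Thus (7) yields

$$\sum_{\rho\in P}\sum_{\sigma\in Z}|K_\sigma(\rho)|=O(\eta\delta^{-m}).$$

When $\rho$ changes by at most $\delta$, the endpoints of $K_\sigma(\rho)$ change by at most $2L\eta$. By (6), the number of cubes of side $\delta$ needed to cover $G$ is therefore at most

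$$\sum_{\rho\in P}\sum_{\sigma\in Z}\Big(1+\frac{|K_\sigma(\rho)|+4L\eta}{\delta}\Big)=O(\eta\delta^{-m-1})=O(\delta^{-m-1/2}).$$

Letting $\eta\to0$ proves (i).

(ii) Take distinct $\rho_1,\dots,\rho_r\in[1/N,N]$, and let $\eta$ be smaller than their mutual distances. Monotonicity of $D_\sigma$ gives $\sum_j(D_\sigma(\rho_j-\eta)-D_\sigma(\rho_j))\le2L$. By (6) and (7),

$$\sum_{j=1}^r\mathcal L^m(G_{\rho_j})\le r\,O(\eta)+2L(2N)^{m-1}.$$

Let $\eta\to0$. The resulting bound does not depend on $r$, so only countably many sections have positive measure. ∎

We can now prove the main result.

**Theorem 1** *Let $f,c_1,\dots,c_m$ be locally Lipschitz.*

(i) *The set $\mathcal E$ is covered by countably many closed sets of finite $\mathcal H^{m+1/2}$ measure. In particular, it is null and meager, and $\dim\mathcal E\le m+\frac12$.*

(ii) *For all but countably many $\rho$, the set $\mathcal E_\rho$ is null and meager in $\mathbb R^m$.*

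(iii) *For almost every $\rho$, $\dim\mathcal E_\rho\le m-\frac12$.*

(iv) *If $m=1$, then $\dim\mathcal E\le1$, and $\mathcal E_\rho$ is countable for all but countably many $\rho$.*

*Proof* Fix $i\in I_0$ and $A\in\mathcal A_i$. We construct a linear change of coordinates $b\mapsto(s,\tau)$ and a function $h$ as in Lemma 3, both depending only on $(i,A)$. They will satisfy $(\rho,s,\tau)\in\Gamma(h)$ whenever the conclusion of Lemma 2 holds with this pair $(i,A)$ at some feasible point $x$.

**Case I** $i=0$. Put $s=b_1$ and $\tau_j=b_1-b_j$ for $j=2,\dots,m$. With the convention $\tau_1=0$, define

$$C_\tau(y)=\max_{j\in I}\{c_j(y)+\tau_j\},\qquad h(\rho,\tau)=\min_{y\in A}\{\rho C_\tau(y)-f(y)\}.$$

The function $h$ is finite, concave in $\rho$ and nondecreasing in $\tau$. Condition (4) reads $f(y)-f(x)\le\rho(C_\tau(y)-s)$ on $A$. Hence $h(\rho,\tau)\ge\rho s-f(x)$.

Since $x$ is feasible and has an active constraint, $C_\tau(x)=s$. For $\tau'<\tau$ we therefore have

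$$h(\rho',\tau')\le\rho's-f(x)\le h(\rho,\tau)+s(\rho'-\rho).$$

**Case II** $i\in I$. Put $s=-b_i$ and $\tau_j=b_i-b_j$ for $j\in I\setminus\{i\}$. Let $\Lambda=\max_A(|f|+|c_i|)$, and define

$$A_\tau=\{y\in A:c_i(y)-c_j(y)>\tau_j\text{ for all }j\in I\setminus\{i\}\},$$

$$h(\rho,\tau)=\min\Big\{\Lambda(1+\rho),\ \inf_{y\in A_\tau}\big(f(y)-\rho c_i(y)\big)\Big\},$$

where $\inf\emptyset=+\infty$. Again $h$ is finite, concave in $\rho$ and nondecreasing in $\tau$.

On $A_\tau$ we have $\ell_i>\ell_j$ for all $j\in I\setminus\{i\}$, so (4) forces $\ell_i\le\ell_0$ there. This means that $f(y)-\rho c_i(y)\ge f(x)+\rho s$ on $A_\tau$. Moreover $f(x)+\rho s=f(x)-\rho c_i(x)\le\Lambda(1+\rho)$. Hence $h(\rho,\tau)\ge f(x)+\rho s$.

Since $c_i(x)=b_i$ and $c_j(x)\le b_j$, the point $x$ belongs to $A_{\tau'}$ for every $\tau'<\tau$. Therefore

$$h(\rho',\tau')\le f(x)+\rho's\le h(\rho,\tau)+s(\rho'-\rho).$$

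By Lemma 2, the set $\mathcal E$ is thus covered by countably many sets $\Gamma(h)$, each taken in its own linear coordinates for $b$. Lemma 3 gives (i) and (ii), because closed null sets are nowhere dense. Part (iii) follows from (i) and (F1).

If $m=1$, then $\Gamma(h)$ is the graph of the superdifferential of a concave function of one variable. This graph is a monotone curve, and all but countably many of its sections are singletons. This proves (iv). ∎

For semialgebraic data, spurious points can be removed without changing the scale. The curve argument below is similar to that of [11, Theorem 3.1].

**Proposition 1** *If the data are locally Lipschitz and semialgebraic, then $\dim\mathcal S_\rho\le m-1$ for every $\rho>0$.*

*Proof* The set of pairs $(b,x)$ with $x$ spurious is semialgebraic, so it suffices to show that $\mathcal S_\rho$ has empty interior. Suppose not. Semialgebraic selection gives a $C^1$ map $b\mapsto x(b)$ on an open ball, with $x(b)$ spurious and $J(x(b))=J$ constant. For a fixed pair $(i,A)$, the set of $b$ for which $x(b)$ satisfies (4) is relatively closed. By Baire's theorem, one pair $(i,A)$ with $i\in J$ works on a smaller ball, with center $\bar b$.

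Let $u=-\mathbf 1$ if $i=0$, and $u=\mathbf 1+e_i$ otherwise. Put $y(r)=x(\bar b+ru)$ for small $|r|$. Apply (4) at $y(r)$ to the point $y(r')$, where $r'>r$.

- If $i=0$, we get $f(y(r'))-f(y(r))\le-\rho(r'-r)$.
- If $i\in I$, then $\ell_i(y(r'))=2\rho(r'-r)$, while the other constraint terms are at most $\rho(r'-r)$. Hence $f(y(r'))-f(y(r))\ge2\rho(r'-r)$.

Also $(c_j\circ y)'=u_j$ for $j\in J\cap I$. In either case, the derivatives of all $c_j\circ y$ with $j\in J$ have the same strict sign. By (F2), $0\notin M(y(r))$ for almost every $r$, a contradiction. ∎

## 4 Global convergence

The next lemma is the conclusion of [1, Theorem 1] under our assumptions. We include a proof, following the scheme of [3, 4], because we do not see how to bound the constants in [1, (28)] when a trial step crosses a kink.

**Lemma 4** *Under Assumptions 1 and 2, almost surely every cluster point $\bar x$ of Algorithm 1 satisfies $0\in M(\bar x)$.*

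*Proof* Let $T$ be a rational open box of sample tuples, and let $W$ be a rational open box of matrices. Consider the iterations at which $H^k\in W$ and $T\subseteq\mathbb B_{\epsilon^k}(x^k)^{p(m+1)}$. At each of them, the sample lies in $T$ with conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma, almost surely the following holds for all $(T,W)$: if there are infinitely many such iterations, then the sample lies in $T$ at infinitely many of them. Fix a run with this property and with a cluster point $\bar x$.

The line search gives $\sum_k\lambda^k|z^k|<\infty$, and $\|x^{k+1}-x^k\|\le2\lambda^k(|z^k|/a_1)^{1/2}$. Hence

$$\sum_{k:\,z^k\le-\eta}\|x^{k+1}-x^k\|<\infty\qquad\text{for every }\eta>0.\tag{8}$$

**Case I** $\epsilon^k\to0$. Suppose that $0\notin M(\bar x)$. Lemma 1 gives $\eta>0$ and a ball $U$ about $\bar x$ such that $z^k\le-\eta$ for all large $k$ with $x^k\in U$. By (8), the iterates cannot travel from near $\bar x$ to the complement of $U$ infinitely often. They therefore eventually stay in $U$. Then the test in Step 3 fails for all large $k$, contradicting $\epsilon^k\to0$.

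**Case II** $\epsilon^k=\epsilon$ for all large $k$. Then eventually $z^k<-\nu\epsilon^2$, so $\lambda^k\to0$ and $x^k\to\bar x$. We show that this is impossible.

Let $H$ be a cluster point of $\{H^k\}$, and let $U$ be the interior of $\mathbb B_\epsilon(\bar x)$. Form the $\ell_i$ at $\bar x$, and put

$$G_i=\operatorname{cl\,co}\nabla\ell_i(U\cap\mathcal D_i),\qquad \pi(d)=\max_{i\in I_0}\max_{g\in G_i}\{\ell_i(\bar x)+g^Td\}.$$

Let $\bar d$ minimize $q(d)=\pi(d)+\frac12d^THd$. Its optimality condition can be written with one vector $g_i$ from each convex set $G_i$. Replacing $G_i$ by $\{g_i\}$ thus gives a strongly convex function $\underline q\le q$ with the same minimizer and the same minimum.

Use Carathéodory's theorem, the continuity of the gradients and the property of the run. They give a subsequence on which $H^k\to H$, all samples lie in $U$, and $\operatorname{dist}(g_i,\operatorname{co}\nabla\ell_i(\mathcal B_i^k))\to0$ for each $i$. On this subsequence, the objective of (3), after eliminating $z$, lies between $\underline q-o(1)$ and $q+o(1)$, uniformly on bounded sets. The $d^k$ are bounded, since $a_1\|d^k\|^2\le|z^k|\le\|\nabla f(x^k)\|\|d^k\|$. It follows that $d^k\to\bar d$ and $z^k\to\pi(\bar d)<0$.

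Fix $\lambda_0\in(0,1]$ with $\lambda_0\|\bar d\|<\epsilon$. By Assumption 1, $\bar\partial\ell_i(y)\subseteq G_i$ for $y\in U$. Feasibility of $x^k$ and Lebourg's mean value theorem now give, for large $k$ in the subsequence,

$$\psi_{x^k}(x^k+\lambda d^k)\le\lambda\big(\pi(\bar d)+o(1)\big)<\alpha\lambda z^k\qquad\text{for all }\lambda\in(0,\lambda_0].$$

Thus $\lambda^k\ge\beta\lambda_0$ infinitely often, a contradiction. ∎

Lemma 4 and the results of Section 3 give the following theorem at once.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $(\rho,b)\notin\mathcal S$. From every feasible $x^0\in\mathcal D$, almost surely every cluster point $\bar x$ of Algorithm 1 satisfies*

$$0\in\bar\partial\psi_{\bar x}(\bar x).$$

*The excluded set $\mathcal S$ depends only on $f,c_1,\dots,c_m$ and has dimension at most $m+\frac12$. Its section $\mathcal S_\rho$ is null for all but countably many $\rho$, and for every $\rho$ if the data are semialgebraic.*

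*Remark 1* Suppose that $c_i(x^0)\le-\delta<0$ for all $i\in I$. Draw $(\rho,b)$ once, uniformly from $[1,2]\times[-\delta,0]^m$. All iterates then satisfy the original constraints $c_i\le0$. Almost surely, the cluster points are Clarke stationary for the improvement function of the tightened problem.

## 5 Examples

We take $H^k$ to be the identity throughout; the other algorithmic parameters are arbitrary. Problems P1 and P2 below have a direction $d$ with

$$c_i^\circ(x;d)\le-1\qquad\text{for all }x\in\mathbb R^n,\ i\in I.\tag{9}$$

The nonsmooth Mangasarian–Fromovitz condition therefore holds everywhere, and their spurious points are KKT points.

**P1** Consider

$$\min\ x_1\quad\text{s.t.}\quad c_1(x)=-\max\{x_1,x_2\}\le0,\qquad c_2(x)=-x_1-x_2\le0,$$

with any scale $\rho>0$. The first constraint is redundant, so this is an unbounded linear program. Condition (9) holds with $d=(1,1)$. If $y_1\ge0$, then $\rho c_1(y)\le y_1$, and otherwise $c_1(y)\le c_2(y)$. Hence

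$$\psi_0(y)=\max\{y_1,-\rho(y_1+y_2)\},\qquad 0\notin\bar\partial\psi_0(0).$$

**Proposition 2** *For every $\rho>0$ and every $x^0$ in $R=\{x:x_1>0,\ -x_1\le x_2\le0\}$, Algorithm 1 applied to P1 converges almost surely to the spurious point $0$.*

*Proof* At $x\in R$, the constraints of (3) are

$$d_1\le z,\qquad-\rho(x_1+d_1)\le z,\qquad-\rho(x_1+d_1+x_2+d_2)\le z,$$

and possibly $-\rho(x_1+d_2)\le z$, depending on the samples. A small multiple of $(-1,2)$ gives a negative objective value. So at the solution $z<0$, $d_1<0$, $x_1+d_1>0$ and $x_1+d_1+x_2+d_2>0$.

Increasing $d_2$ preserves all constraints. Hence $d_2\ge0$, and the fourth constraint is slack. If $d_2>0$, the third constraint must be active, and comparison with the second gives $x_2+d_2\le0$. This also holds if $d_2=0$. Thus $x+d\in R$.

Since $R$ is convex and contained in $\mathcal D$, the iterates stay in $R$. Both coordinates are monotone, so the iterates converge. At a point $x\in\operatorname{cl}R\setminus\{0\}$ we have $M(x)\subseteq\operatorname{co}\{(1,0),-\rho(1,1)\}$, which does not contain $0$. Lemma 4 completes the proof. ∎

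*Remark 2* In P1, let $x=(t,0)$ with $t>0$. The gradient of $\psi_x$ is $(1,0)$ near $x$, and it is $(-\rho,0)$ at small $y$ with $0<y_2<y_1$. So $0$ lies in the Goldstein subdifferential of $\psi_x$ at $x$ with radius $2t$. Letting $t\to0$ shows that the stopping condition of [8], with vanishing tolerances, does not exclude spurious limits either.

We now turn to sharpness. Let $\mathcal T$ be the set of $(\rho,b)$ for which Algorithm 1, from some feasible $x^0\in\mathcal D$, converges to a spurious point for every outcome of the sampling. Then $\mathcal T\subseteq\mathcal S\subseteq\mathcal E$.

**P2** Let $m\ge2$, and let $\mathcal V$ be a nonempty countable family of $C^1$ functions $V(s,\tau)$ on $\mathbb R^2$, each convex in $s$. Enumerate the functions $V(s,\tau)+r\tau$, with $V\in\mathcal V$ and $r\in\mathbb Q$, as $V_1,V_2,\dots$. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Take $\theta$ from (F3). In the variables $t,w,\zeta,v_3,\dots,v_m\in\mathbb R$ and $\xi_1,\xi_2\in\mathbb R^2$, define

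$$\begin{aligned}f&=t+\sum_{l\ge1}\chi(\zeta-l)\,V_l\big(\theta(\xi_1),\,\theta(\xi_1)-\theta(\xi_2)\big),\\ c_1&=\theta(\xi_1)+\min\{-t,\ w,\ t+w\},\\ c_2&=\theta(\xi_2)+w-t,\\ c_j&=v_j\qquad(3\le j\le m).\end{aligned}$$

All these functions are $C^1$, except for the piecewise linear term in $c_1$. Assumption 1 holds. Condition (9) holds with $d_t=1$, $d_w=-2$, $d_{v_j}=-1$ and all other components zero.

**Lemma 5** *For P2, if $\rho=\partial_sV(b_1,b_1-b_2)>0$ for some $V\in\mathcal V$, then $(\rho,b)\in\mathcal T$.*

*Proof* Put $s=b_1$ and $\tau=b_1-b_2$. Since the rational $r$ is at our disposal, we can choose $l$ with

$$\partial_sV_l(s,\tau)=\rho,\qquad \tfrac12(1+\rho)<\partial_\tau V_l(s,\tau)<1+\rho.\tag{10}$$

For $j=1,2$, choose a critical point $\bar\xi_j$ of $\theta$ with $\theta(\bar\xi_j)=b_j$. Let $\bar x$ be the point with $t=w=0$, $\zeta=l$, $\xi_j=\bar\xi_j$ and $v_j=b_j-1/\rho$. It is feasible and $J(\bar x)=\{0,1,2\}$. Let $e_t$ be the unit vector of the variable $t$. Since $\nabla f(\bar x)=e_t$ and $-e_t\in\bar\partial c_1(\bar x)$, we have $0\in M(\bar x)$.

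*The point $\bar x$ is spurious.* Write $u_j=\theta(\xi_j)-b_j$. On the set $Q=\{w>-t,\ w>-2t\}$ we have $\ell_1=\rho(u_1-t)$. We claim that

$$\ell_1<\max\{\ell_0,\ell_2\}\qquad\text{on }Q\text{ near }\bar x.\tag{11}$$

Suppose that $\ell_1\ge\ell_2$ at such a point, that is, $u_1-u_2\ge w$. By convexity in $s$, the mean value theorem in $\tau$ and (10),

$$V_l(s+u_1,\tau+u_1-u_2)-V_l(s,\tau)\ge\rho u_1+\kappa(u_1-u_2)\ge\rho u_1+\kappa w$$

for some $\kappa$ with $(1+\rho)/\kappa\in[1,2]$. The two inequalities that define $Q$ then give $\kappa w>-(1+\rho)t$. Hence $\ell_0>t+\rho u_1-(1+\rho)t=\ell_1$, which proves (11).

Outside $Q$, the minimum in $c_1$ is attained by $w$ or $t+w$. So at each point near $\bar x$, the function $\psi_{\bar x}$ equals one of the four $C^1$ functions

$$\ell_0,\qquad\ell_2,\qquad\rho(u_1+w),\qquad\rho(u_1+t+w).$$

Almost everywhere near $\bar x$, its gradient is therefore the gradient of one of them. Their derivatives in the direction $(d_t,d_w)=(-1,-2)$ are $-1$, $-\rho$, $-2\rho$ and $-3\rho$. It follows that $0\notin\bar\partial\psi_{\bar x}(\bar x)$.

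*The algorithm converges to $\bar x$.* Let $x^k=\bar x+te_t$ with $t>0$. This point is feasible and lies in $\mathcal D$, and

$$\ell_1(x^k)=\ell_2(x^k)=-\rho t,\qquad \ell_j(x^k)=-1\ \ (j\ge3),\qquad \nabla f(x^k)=e_t=-\nabla c_1(x^k).$$

Thus (3) contains the constraints $d_t\le z$ and $-\rho(t+d_t)\le z$. With these two constraints alone, the solution is

$$d=-\sigma e_t,\qquad z=-\sigma,\qquad\sigma=\min\Big\{1,\frac{\rho t}{1+\rho}\Big\}.$$

Every gradient of $f$ has $t$-component $1$. Every gradient of $c_1$ or $c_2$ has $t$-component at least $-1$, and the other constraints do not depend on $t$. So this pair satisfies all the remaining constraints, and it solves (3) whatever the samples are.

Since $\sigma>0$ does not depend on $\epsilon^k$, Step 3 repeats only finitely often at this point. Then $\psi_{x^k}(x^k+d)=-\sigma<\alpha z$, so the unit step is accepted. It replaces $t$ by $\max\{t-1,\,t/(1+\rho)\}>0$. Starting from $x^0=\bar x+e_t$, we conclude that $x^k\to\bar x$. ∎

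**Theorem 3** *Let $m\ge2$, and let $\mathcal R\subset(0,\infty)$ be countable. There are data on $\mathbb R^{m+5}$ that satisfy Assumption 1 and (9), and for which*

(i) *$\mathcal T_\rho=\mathbb R^m$ for every $\rho\in\mathcal R$;*

(ii) *$\dim\mathcal T_\rho=\dim\mathcal E_\rho=m-\frac12$ for almost every $\rho>0$;*

(iii) *$\dim\mathcal T=\dim\mathcal E=m+\frac12$.*

*Proof* We use P2. Include in $\mathcal V$ the functions $V(s,\tau)=\rho s$ for $\rho\in\mathcal R$. Lemma 5 then gives (i).

For a rational $q\in(\frac12,1)$ and a sequence of phases $\omega=(\omega_k)$, define

$$U(\rho,\tau)=\frac{\rho^2}2+\frac{1-q}2\sum_{k\ge0}\Big(\frac q4\Big)^k\sin(2^k\rho+4^k\tau+\omega_k),\qquad V(s,\tau)=\max_{\rho\in\mathbb R}\{\rho s-U(\rho,\tau)\}.$$

Termwise differentiation shows that $U$ is $C^1$ and $\frac12\le\partial_\rho^2U\le\frac32$. The maximizer in the definition of $V$ is therefore unique and continuous in $(s,\tau)$. By Danskin's theorem, $V$ is $C^1$ and $\partial_sV$ equals this maximizer. Clearly $V$ is convex in $s$. Thus $\partial_sV(s,\tau)=\rho$ if and only if

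$$s=\partial_\rho U(\rho,\tau)=\rho+\frac{1-q}2\sum_{k\ge0}\Big(\frac q2\Big)^k\cos(4^k\tau+2^k\rho+\omega_k).\tag{12}$$

Let the $\omega_k$ be independent and uniform modulo $2\pi$. For fixed $\rho$, so are the phases $2^k\rho+\omega_k$. The phase sequences for which (F4) fails with $a=q/2$ lie in a Borel null set. By Fubini's theorem, we can therefore fix $\omega$ so that, for almost every $\rho$, the graph (12) in the $(s,\tau)$-plane has dimension $\frac32+\log q/\log4$. Add the resulting function $V$ to $\mathcal V$, for every rational $q\in(\frac12,1)$.

By Lemma 5, $\mathcal T_\rho$ contains the image of each such graph times $\mathbb R^{m-2}$ under an invertible linear map. Letting $q\to1$ gives $\dim\mathcal T_\rho\ge m-\frac12$ for almost every $\rho>0$. Together with Theorem 1(iii), this proves (ii).

If $\dim\mathcal T<m+\frac12$, then $\mathcal H^r(\mathcal T)=0$ for some $r\in(1,m+\frac12)$. By (F1), almost every section would have dimension at most $r-1$, contrary to (ii). Theorem 1(i) now gives (iii). ∎

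*Remark 3* The dimension bound for $m=1$ is also attained. Take $f=t+\theta(\xi)$, $c_1=\theta(\xi)-|t|$ and $\rho=1$. Given $b$, let $\bar x=(0,\bar\xi)$, where $\bar\xi$ is a critical point of $\theta$ with value $b$. Then $0\in M(\bar x)$, while $\psi_{\bar x}=f-b$ has gradient $e_t$ at $\bar x$. Hence $\{1\}\times\mathbb R\subseteq\mathcal S$.

## 6 Conclusions

For arbitrary locally Lipschitz data, the Fritz John condition and Clarke stationarity for the improvement function agree outside a set of scales and right-hand sides of codimension at least one half. Under Assumptions 1 and 2, the feasible SQP-GS algorithm therefore attains the stronger condition almost surely for almost all parameters. In general neither the scale nor the right-hand sides can be held fixed, although for semialgebraic data the scale can. For two or more constraints, the codimension one half cannot be improved. The starting points in Theorem 3 depend on the parameters, and we do not know whether the same dimension can be reached from one fixed open set of starting points.
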